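# A step in time: Dimension-free constraint tightening for randomly perturbed plants with many inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive feasibility of model predictive control (MPC) asks only that a feasible input sequence exist at the next time step, yet robust MPC designs usually establish it by constructing a feedback policy. This paper shows that the cost of doing so grows with the size of the plant. We consider box-constrained linear plants with $n$ states and a number of inputs proportional to $n$. They are obtained from an arbitrary plant of bounded spectral norm by a dense Gaussian perturbation of small, fixed size. For large $n$, with probability exponentially close to one, nominal MPC is strongly recursively feasible once its constraints are tightened by a constant multiple of the one-step effect of the uncertainty. The multiple and the tolerated level of uncertainty are independent of $n$ and of the horizon. For small uncertainty and suitable horizons, the feasible region is nearly maximal and the closed loop is input-to-state stable. On the same plants, with at most $n/2$ inputs, designs based on affine feedback tolerate only box disturbances of size $O(n^{-1/2})$, and vertex-based designs need exponentially many vertices to reach a constant size. For uniformly stable plants with at most $n$ inputs, tightened nominal MPC matches the best nonlinear controller's disturbance margin up to a logarithmic factor. The constants are large, but an explicit example shows a gain already with eight states.

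## I. Introduction

Model predictive control enforces constraints by optimizing a predicted trajectory at every time step. When the model is uncertain, the cheapest way to retain this property is constraint tightening. The controller predicts with the nominal model and leaves a margin for what the model omits. The online problem is then as small as that of nominal MPC, which allows plants with hundreds of states and inputs to be treated [11]. The design question is how large the margin must be.

The usual answer is obtained by choosing a feedback policy and bounding its worst-case response. The policy is either affine in the disturbances [2]–[6], or interpolates inputs assigned to the vertices of a polytope [7]–[10].

Parsi, Bartos, Srivastava, Gros and Smith [1], building on [12], argued that this asks for too much. Constraint satisfaction follows from recursive feasibility, which only concerns the *existence* of a feasible plan one step later. They called a design based on this property closed-loop, and characterized strong recursive feasibility (SRF) exactly. To obtain an algorithm, however, they required the next plan to be affine in the disturbance and solved a non-convex program offline. Two questions remained. How much is gained by asking only for existence? How close can a tightened nominal MPC come to the best possible controller?

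Earlier evidence is mixed. Nonlinear feedback can outperform linear feedback on particular plants [9], [13]. In two-stage robust optimization, affine policies can lose a square-root factor in the worst case [14], but are nearly optimal on several random families [15]. Exact computation is of little help for large plants, since even verifying control invariance of a polytope is coNP-complete [16].

We answer both questions in the setting of smoothed analysis [17], in which an arbitrary plant is perturbed slightly at random. There are three contributions, all for box constraints and all valid with high probability for large $n$.

First, if the number $m$ of inputs is proportional to $n$, a tightening proportional to the one-step effect of the uncertainty ensures SRF, with a constant independent of $n$ (Corollary 1). The unperturbed plant needs only a bounded norm and need not be stabilizable. The tightening is given by a formula, and no gain, invariant set or vertex is computed.

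Second, for uniformly stable plants and $1\le m\le n$, the largest box disturbance that any controller tolerates is of order $n^{-1/2}+m/n$, up to a factor $\sqrt{\ln(2n/m)}$. Tightened nominal MPC attains it to that accuracy (Theorems 3 and 4).

Third, for $m\le n/2$, affine designs, including the algorithm of [1], are limited to order $n^{-1/2}$ (Theorem 4). With proportionally many inputs, the gain of the closed-loop viewpoint is therefore of order $\sqrt n$, and it occurs near every plant of bounded norm.

The main technical result is Theorem 2. It states that every initial state can be driven to zero in a fixed number of steps, with the *peak* of all inputs and subsequent states bounded by a constant times the *root mean square* of the initial state. This is a dynamic counterpart of Kashin's theorem [18], whose interpretation as peak reduction is developed in [20]. The proof starts from Szarek's volume argument [19]. The new difficulty is that the same random matrices act at every time step. Block Krylov matrices raise a similar difficulty in [21], where the bounds are Euclidean and deteriorate with the dimension.

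### A. Notation

For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_1$ is the sum of the absolute values of the entries. For $e\in\mathbb R^n$ we write $|e|=\|e\|_2/\sqrt n$, so that $|e|\le\|e\|_\infty$. The support function of a set $Z$ is $h_Z$. A standard Gaussian vector or matrix has independent $N(0,1)$ entries. The following standard facts are used [22]–[24].

- **(F1)** If $g$ is standard Gaussian and $f$ is $L$-Lipschitz in the Euclidean norm, then $\Pr(f(g)\le \mathbb Ef(g)-s)\le e^{-s^2/(2L^2)}$.
- **(F2)** A standard Gaussian $n\times p$ matrix has norm at most $\sqrt n+\sqrt p+s$ with probability at least $1-e^{-s^2/2}$.
- **(F3)** An $\ell_1$ ball of radius $s$ in $\mathbb R^d$ has volume at most $(2es/d)^d$. A Euclidean ball of radius $s$ in $\mathbb R^d$ has a $\delta$-net with at most $(1+2s/\delta)^d$ points.
- **(F4)** If $f$ is a seminorm and $g$ is a symmetric random vector, then $\mathbb Ef(a+g)\ge\mathbb Ef(g)$ for every fixed $a$.

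## II. Problem formulation

As in [1], the system is subject to a linear fractional perturbation and a disturbance:
$$
\begin{aligned}
x_{k+1}&=Ax_k+Bu_k+e_k,\\
e_k&=B_p\Delta_k(D_xx_k+D_uu_k+D_ww_k)+B_ww_k .
\end{aligned}\tag{1}
$$
Here $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $1\le m\le n$. The unknowns $\Delta_k$ and $w_k$ lie in compact sets $\mathcal P$ and $\mathcal W$ containing zero. With $y_k=(x_k,u_k)$, the constraints are
$$
\|y_k\|_\infty\le1 .\tag{2}
$$
The uncertainty has *level* $\rho$ if $\|e_k\|_\infty\le\rho$ whenever (2) holds. Thus $\rho$ bounds what the uncertainty can do in a single time step.

The nominal model is drawn as
$$
[A\ \ B]=[\bar A\ \ \bar B]+\frac{\sigma}{\sqrt n}[G_A\ \ G_B],\qquad \|[\bar A\ \ \bar B]\|\le M,\tag{3}
$$
where $M\ge1$, $0<\sigma\le1$, and $G_A,G_B$ are independent and standard Gaussian. By (F2), the perturbation has norm at most $3\sigma$ with probability at least $1-e^{-n/8}$. In particular,
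$$
\Pr(\Omega)\ge1-e^{-n/8},\qquad \Omega:=\{\|[A\ \ B]\|\le4M\}.\tag{4}
$$
The pair $(A,B)$ is drawn once and is known to the controller. Probability serves only to measure the set of plants covered. For each such plant, the guarantees hold for all $\Delta_k$ and $w_k$.

A *trajectory* is a sequence $\hat y_i=(\hat x_i,\hat u_i)$, $i\ge0$, with $\hat x_{i+1}=A\hat x_i+B\hat u_i$. It is an *$N$-trajectory* if $\hat u_i=0$ for $i\ge N$ and $\hat x_N\in\mathcal N$. We take $\mathcal N=\{0\}$ in general, and allow $\mathcal N=\mathbb R^n$ when $A$ is Schur stable. Put $\tau=0$ in the first case and $\tau=\sum_{i\ge0}\|A^i\|^2$ in the second.

Given a weight $I\preceq Q\preceq qI$ and tightenings $0\le t_i\le1/2$, the controller solves
$$
\begin{aligned}
\min_{\hat y}\quad&\|\hat y\|_Q^2:=\sum_{i\ge0}\hat y_i^\top Q\hat y_i\\
\text{s.t.}\quad&\hat y\text{ is an $N$-trajectory},\quad \hat x_0=x_k,\\
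&\|\hat y_i\|_\infty\le1-t_i,\quad i\ge0,
\end{aligned}\tag{5}
$$
and applies the first input.

For $\mathcal N=\{0\}$, this is nominal MPC with a terminal equality constraint. For $\mathcal N=\mathbb R^n$, the tail of the cost is quadratic in $\hat x_N$, and the constraint at stage $N+j$ is redundant once $\sqrt n\|A^j\|\le1/2$. In both cases (5) is a finite quadratic program of the form studied in [1].

**Definition 1** ([1], [12]). Problem (5) satisfies *SRF* if, after the first input of any feasible solution is applied, it is feasible at the next state for all $\Delta_k\in\mathcal P$ and $w_k\in\mathcal W$.

Let $\mathbb X_N$ be the set of states at which (5) is feasible. Let $\mathbb X_{\max}$ be the set of initial states of trajectories that satisfy (2) forever. Since $e_k\equiv0$ is possible, no controller can guarantee (2) from outside $\mathbb X_{\max}$.

## III. Closed-loop properties using recovery profiles

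This section reduces the design to an existence statement about the nominal model.

**Definition 2.** Nonnegative numbers $d_0,d_1,\dots$ with $d_0\ge1$ and $\Gamma:=\sum_i d_i<\infty$ form a *recovery profile of length $T$* if the following holds. For every $e\in\mathbb R^n$ there is a $T$-trajectory $r(e)$ starting at $e$, whose first input has $\infty$-norm at most $d_0|e|$, and which satisfies $\|r_i(e)\|_\infty\le d_i|e|$ for $i\ge1$.

No structure is imposed on the map $e\mapsto r(e)$, and the controller never evaluates it. Since $m\le n$ and $d_0\ge1$, we have for all $i\ge0$
$$
\|r_i(e)\|_\infty\le d_i\|e\|_\infty,\qquad \|r_i(e)\|_2\le\sqrt2\,d_i\|e\|_2 .\tag{6}
$$
Part (a) of the next theorem is the familiar superposition argument [2], [5], [10]. Parts (b) and (c) show that the same profile bounds the loss of feasible region and the stability margin.

**Theorem 1.** *Let $(d_i)$ be a recovery profile of length $T$. Let $N\ge T$, let the uncertainty have level $\rho\le1/(2\Gamma)$, and set $t_i=\rho\sum_{j<i}d_j$. Then:*

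*(a) Problem (5) satisfies SRF, and (2) holds for all $k$ if $x_0\in\mathbb X_N$.*

*(b) The feasible region satisfies*
$$
(1-\Gamma\rho)\big(1-(1-1/\Gamma)^{N-T}\big)\,\mathbb X_{\max}\subseteq\mathbb X_N\subseteq\mathbb X_{\max}.
$$

*(c) Put $\gamma=2\Gamma\sqrt{q(2N+\tau)}$ and $\tilde w_k=(B_w+B_p\Delta_kD_w)w_k$. If $\|B_p\Delta[D_x\ D_u]\|\le1/(2\gamma^2)$ on $\mathcal P$, then for every $x_0\in\mathbb X_N$,*
$$
\|x_k\|_2\le\gamma\Big(1-\frac1{4\gamma^2}\Big)^k\|x_0\|_2+2\gamma^3\max_{j<k}\|\tilde w_j\|_2 .
$$

*Proof.* (a) Let $\hat y$ be feasible at $x_k$. As $t_0=0$, constraint (2) holds at time $k$, so $\|e_k\|_\infty\le\rho$. The sequence
$$
\hat y_i^+=\hat y_{i+1}+r_i(e_k)\tag{7}
$$
is an $N$-trajectory starting at $x_{k+1}$. By (6), $\|\hat y_i^+\|_\infty\le1-t_{i+1}+\rho d_i=1-t_i$.

(b) The second inclusion is immediate. For the first, let $y^*$ be a trajectory satisfying (2). We scale it down to zero and repair the dynamics with recoveries. Put $L=N-T$, $\beta=1-\Gamma\rho$, and
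$$
\beta_j=\beta(1-1/\Gamma)^{\max\{L-j,0\}} .
$$
The $\beta_j$ are nondecreasing, and $\beta_j-\beta_{j-1}=\beta_j/\Gamma$ for $1\le j\le L$. Define
$$
\hat y_i=(\beta-\beta_i)y_i^*+\sum_{j=1}^{\min\{i,L\}}r_{i-j}\Big(\frac{\beta_j}{\Gamma}x_j^*\Big).
$$
The recovery started at stage $j$ supplies exactly the state removed by rescaling at that stage. Hence $\hat y$ is a trajectory. Its first term vanishes for $i\ge L$, and the last recovery starts at $L$, so it is an $N$-trajectory. By (6),
$$
\|\hat y_i\|_\infty\le\beta-\beta_i+\frac{\beta_i}{\Gamma}\sum_jd_j=\beta\le1-t_i .
$$
Its initial state is $(\beta-\beta_0)x_0^*$, which proves the inclusion.

(c) Let $U(x)$ be the square root of the optimal value of (5). Then $U(x)\ge\|x\|_2$. By (6),
$$
\|r(e)\|_Q\le\sqrt{2q}\,\Gamma\|e\|_2\le\tfrac{\gamma}{2}\|e\|_2 .\tag{8}
$$
Let $x\in\mathbb X_N$. If $|x|\le1/(2\Gamma)$, then $r(x)$ is feasible. Otherwise, every feasible solution has cost at most $qn(2N+\tau)\le\gamma^2\|x\|_2^2$. In either case $U(x)\le\gamma\|x\|_2$.

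Write $U=U(x_k)$ and $s=(y_k^\top Qy_k)^{1/2}$, so that $U\ge s\ge\|y_k\|_2\ge U/\gamma$. The shifted optimal solution has $Q$-norm $\sqrt{U^2-s^2}\le U-s/(2\gamma)$. Also $\|e_k\|_2\le s/(2\gamma^2)+\|\tilde w_k\|_2$. By (7) and (8),
$$
U(x_{k+1})\le U-\frac{s}{4\gamma}+\frac\gamma2\|\tilde w_k\|_2\le\Big(1-\frac1{4\gamma^2}\Big)U+\frac\gamma2\|\tilde w_k\|_2 .
$$
Iterating gives the claim. ∎

## IV. Dimension-free recovery

We now show that $\Gamma$ can be chosen independently of $n$. The following small-ball estimate remains useful when the columns of $V$ are nearly dependent.

**Lemma 1.** *Let $V\in\mathbb R^{n\times l}$ and $Z\in\mathbb R^{p\times l}$ be fixed, with $pl\ge n$. If $G\in\mathbb R^{n\times p}$ is standard Gaussian, then*
$$
\Pr\Big(\big\|Z+\tfrac{\sigma}{\sqrt n}G^\top V\big\|_1\le2\sqrt n\Big)\le2\,(9/\sigma)^{pl}\det(I+V^\top V)^{-p/2}.
$$

*Proof.* Let $G'\in\mathbb R^{p\times l}$ be standard Gaussian and independent of $G$. By Markov's inequality, $\|G'\|_1\le2pl$ with probability at least $1/2$. If this event and the event in the lemma both occur, then
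$$
X=Z+\tfrac{\sigma}{\sqrt n}(G^\top V+G')
$$
satisfies $\|X\|_1\le4pl/\sqrt n$. By (F3), this ball has volume at most $(8e/\sqrt n)^{pl}$.

The rows of $G^\top V+G'$ are independent with covariance $I+V^\top V$. Hence the density of $X$ is at most
$$
\big(\sqrt n/(\sigma\sqrt{2\pi})\big)^{pl}\det(I+V^\top V)^{-p/2}.
$$
Multiply the two bounds and use $8e/\sqrt{2\pi}<9$. ∎

**Theorem 2.** *Let $(A,B)$ be drawn from (3). Let $T$ be an integer with $mT\ge2n$ and $m\ge8T^2$, and put*
$$
\kappa=(600MT/\sigma)^{4T^2}.
$$
*With probability at least $1-2e^{-n/8}$, the following holds simultaneously for all $e\in\mathbb R^n$. There are inputs steering the nominal model from $\hat x_0=e$ to $\hat x_T=0$ such that*
$$
\|\hat u_i\|_\infty\le4M\kappa|e|,\qquad\|\hat x_{i+1}\|_\infty\le4M\kappa|e|,\qquad0\le i<T .
$$

*Proof.* By duality, it suffices to exclude large approximate solutions of the adjoint equations. One such solution would be surrounded by a set of them with substantial volume. We show that the expected volume is much smaller. To do so, we sort candidate solutions by how far each vector is from the span of its predecessors.

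*Step 1: Duality.* For $v=(v_1,\dots,v_T)\in\mathbb R^{nT}$ define
$$
\mathcal R(v)=\sum_{j=1}^{T-1}\|v_{j+1}-A^\top v_j\|_1+\sum_{j=1}^T\|B^\top v_j\|_1 .
$$
Consider the linear map
$$
(u_0,\dots,u_{T-1},x_1,\dots,x_{T-1})\mapsto(x_{i+1}-Ax_i-Bu_i)_{i=0}^{T-1},
$$
with the convention $x_0=x_T=0$. Pairing component $i$ with $v_{T-i}$ shows that $\mathcal R$ is the support function of the image of the unit cube. Suppose that
$$
\mathcal R(v)\ge\frac{\sqrt n}{\kappa}\|v\|_2\quad\text{for all }v.\tag{9}
$$
Then this image contains the Euclidean ball of radius $\sqrt n/\kappa$. Thus $(Ae,0,\dots,0)$ has a preimage with $\infty$-norm at most $\kappa|Ae|$, which is at most $4M\kappa|e|$ on $\Omega$. This preimage gives the required trajectory. By (4), it remains to show that
$$
\Pr(\Omega\text{ holds and (9) fails})\le e^{-n}.\tag{10}
$$

*Step 2: Failure implies large volume.* Define the random set
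$$
\mathcal S=\{v:\ \kappa/2\le\|v\|_2\le2\kappa,\ \ \mathcal R(v)\le2\sqrt n\}.
$$
If (9) fails, some $v$ has $\|v\|_2=\kappa$ and $\mathcal R(v)\le\sqrt n$. On $\Omega$, we have $\mathcal R(h)\le9M\sqrt n\sum_j\|h_j\|_2$ for all $h$. Hence $v+h\in\mathcal S$ whenever $\|h\|_\infty\le1/(9MT\sqrt n)$. On the event in (10), therefore,
$$
\operatorname{vol}\mathcal S\ge(5MT\sqrt n)^{-nT}.\tag{11}
$$

*Step 3: A deterministic cover of $\mathcal S$.* For $1\le j\le T$ define
$$
a_j(v)=\min_{\alpha\in\mathbb R^{j-1}}\Big(1+\|\alpha\|_2^2+\Big\|v_j-\sum_{i<j}\alpha_iv_i\Big\|_2^2\Big)^{1/2}.\tag{12}
$$
These are the Gram–Schmidt lengths of the vectors obtained by appending the $j$th unit vector of $\mathbb R^T$ to $v_j$. With $V_l=[v_1\ \cdots\ v_l]$, it follows that
$$
\prod_{j\le l}a_j=\det(I+V_l^\top V_l)^{1/2},\qquad\prod_{j\le T}a_j\ge\|v\|_2 .\tag{13}
$$
On $\mathcal S$ we have $1\le a_j\le3\kappa$.

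Call $v_j$ *$s$-close* if $v_j=\sum_{i<j}\alpha_iv_i+z$ with $\|\alpha\|_2\le s$ and $\|z\|_1\le s\sqrt n$. The minimizer in (12) gives such a representation with $\|\alpha\|_2\le a_j$ and $\|z\|_2\le a_j$. Hence $v_j$ is $a_j$-close.

The dynamics give a second bound. Apply $A^\top$ to this representation and write $\delta_i=v_{i+1}-A^\top v_i$. For $j<T$,
$$
v_{j+1}=\sum_{i<j}\alpha_iv_{i+1}+\Big(\delta_j-\sum_{i<j}\alpha_i\delta_i+A^\top z\Big).
$$
On $\Omega$ and for $v\in\mathcal S$, the term in parentheses has $\ell_1$ norm at most $(2+4M)a_j\sqrt n$. Hence $v_{j+1}$ is $6Ma_j$-close.

Let $b=(b_1,\dots,b_T)$ range over tuples of powers of two in $[1,3\kappa]$. There are at most $(3\kappa)^T$ of them. For each $b$, fix an index $\ell$ at which $b_j$ is smallest. Let $\mathcal K_b$ be the set of $v$ such that

- $\kappa/2\le\|v\|_2\le2\kappa$ and $b_j\le a_j(v)<2b_j$ for all $j$;
- $v_j$ is $12Mb_j$-close for $j\le\ell$;
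- $v_j$ is $12Mb_{j-1}$-close for $j>\ell$.

These Borel sets do not depend on $A$ or $B$. On $\Omega$, they cover $\mathcal S$.

*Step 4: The volume of $\mathcal K_b$.* Fix $v_1,\dots,v_{j-1}$ of joint Euclidean norm at most $2\kappa$. Take an $s/(2\kappa)$-net of the ball $\|\alpha\|_2\le s$. It shows that the $s$-close vectors $v_j$ lie in at most $(5\kappa)^T$ translates of the $\ell_1$ ball of radius $2s\sqrt n$. By (F3), their volume is at most $(5\kappa)^T(11s/\sqrt n)^n$.

Integrate over $v_T,\dots,v_1$ in turn. Since
$$
\prod_{j\le\ell}b_j\prod_{j>\ell}b_{j-1}=b_\ell\prod_{j<T}b_j,
$$
we obtain
$$
\operatorname{vol}\mathcal K_b\le(5\kappa)^{T^2}\Big(\frac{132M}{\sqrt n}\Big)^{nT}b_\ell^{\,n}\prod_{j<T}b_j^{\,n}.\tag{14}
$$

*Step 5: The expected volume of $\mathcal S$.* Fix $v\in\mathcal K_b$. Apply Lemma 1 to $G_A$ with $V_{T-1}$, and to $G_B$ with $V_T$. Its hypothesis holds because $T\ge2$ and $mT\ge n$. By independence and (13),
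$$
\Pr\big(\mathcal R(v)\le2\sqrt n\big)\le4\,(9/\sigma)^{2nT}\prod_{j<T}b_j^{-n}\prod_{j\le T}b_j^{-m}.\tag{15}
$$
When (14) and (15) are multiplied, the products over $j<T$ cancel. Put $\Pi=\prod_{j\le T}b_j$. If $\mathcal K_b$ is nonempty, (13) gives $\Pi\ge4^{-T}\kappa$. Since $b_\ell$ is the smallest factor and $n/T\le m/2$,
$$
b_\ell^{\,n}\,\Pi^{-m}\le\Pi^{n/T-m}\le\Pi^{-m/2}\le2^{nT}\kappa^{-m/2}.
$$
Summing over $b$ and using Fubini's theorem,
$$
\mathbb E[\mathbf 1_\Omega\operatorname{vol}\mathcal S]\le4(5\kappa)^{2T^2}\kappa^{-m/2}\Big(\frac{21384\,M}{\sigma^2\sqrt n}\Big)^{nT}.
$$
Now $2T^2\le m/4$ and $4\cdot5^{m/4}\le2^{nT}$. By (11) and Markov's inequality, the probability in (10) is at most
$$
\kappa^{-m/4}\big(213840\,M^2T/\sigma^2\big)^{nT}.
$$
Finally, $\kappa^{m/4}\ge(600MT/\sigma)^{2nT}$. The last expression is thus at most $(0.6/T)^{nT}\le e^{-n}$. ∎

Theorem 2 provides the profile $d_i=4M\kappa$ for $i<T$ and $d_i=0$ afterwards. Combining it with Theorem 1 gives the main result.

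**Corollary 1** (Dimension-free closed-loop design). *Fix $M\ge1$ and $\sigma,\varepsilon\in(0,1]$. Put $T=\lceil2/\varepsilon\rceil$ and $\Gamma=4MT\kappa$. Let $n\ge8T^2/\varepsilon$ and $\varepsilon n\le m\le n$, and draw $(A,B)$ from (3). With probability at least $1-2e^{-n/8}$, the following holds. For every uncertainty of level $\rho\le1/(2\Gamma)$ and every $N\ge T$, the controller (5) with $\mathcal N=\{0\}$ and*
$$
t_i=\Gamma\rho\,\min\{i/T,\,1\}
$$
*has properties (a) and (b) of Theorem 1. It has property (c) under the gain condition stated there. None of the constants in these properties depends on $n$.*

In particular, for $\rho>0$, any horizon $N\ge T+\Gamma\ln(1/(\Gamma\rho))$ gives $\mathbb X_N\supseteq(1-2\Gamma\rho)\mathbb X_{\max}$. The feasible region is then within a factor $1-O(\rho)$ of that of every controller.

## V. Stable plants with any number of inputs

For stable plants, a single input move suffices and the constants become polynomial. The proof adapts the low $M^*$ estimate for random sections [25] to a matrix with nonzero mean.

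**Theorem 3.** *Let $A$ be fixed, with $\|A^i\|\le M\lambda^i$ for all $i\ge0$ and some $\lambda\in(0,1)$. Let $B=\bar B+\sigma G_B/\sqrt n$ with $\|\bar B\|\le M$, and take $\mathcal N=\mathbb R^n$. With probability at least $1-e^{-m/32}$, there is a recovery profile of length one with*
$$
\Gamma\le\frac{128M^3}{\sigma(1-\lambda)^{3/2}}\cdot\frac nm\sqrt{\ln\frac{96Mn}{\sigma m}}\ .
$$
*There is always a recovery profile of length one with $\Gamma\le M\sqrt n/(1-\lambda)$.*

*Proof.* The second claim follows by applying zero input, with $d_i=M\sqrt n\,\lambda^i$.

For the first, put $\eta=\sigma m/(32Mn)$ and $\zeta=2\sqrt{\ln(3/\eta)}$. Define the compact, convex, symmetric set
$$
Z=\{z:\ \|A^iz\|_\infty\le\zeta M\lambda^i\sqrt{i+1}\ \text{ for all }i\ge0\}.
$$
We show that $Z+B[-1,1]^m$ contains the Euclidean ball of radius $\eta\sqrt n$.

Šidák's inequality [26] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. The rows of $A^i$ have Euclidean norm at most $M\lambda^i$, and $e^{-\zeta^2/2}=\eta^2/9$. For a standard Gaussian $g\in\mathbb R^n$, this gives
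$$
\Pr(g\in Z)\ge\prod_{i\ge0}\big(1-(\eta^2/9)^{i+1}\big)^n\ge e^{-\eta^2n/2}.
$$
Applying (F1) to the Euclidean distance from $Z$ yields $\mathbb E\operatorname{dist}(g,Z)\le\eta\sqrt n$.

Let $\mathcal T=\{c:\|c\|_2=1,\ h_Z(c)\le\eta\sqrt n\}$. The support function of $Z+B[-1,1]^m$ is $h_Z(c)+\|B^\top c\|_1$. We may therefore assume that $\mathcal T$ is nonempty, and it suffices to prove
$$
f:=\min_{c\in\mathcal T}\|B^\top c\|_1\ge\eta\sqrt n .
$$
For unit $c$ we have $g^\top c\le\operatorname{dist}(g,Z)+h_Z(c)$. Hence
$$
\omega:=\mathbb E\max_{c\in\mathcal T}g^\top c\le2\eta\sqrt n .
$$

Let $B_l$ denote the columns of $B$. By (F4), $\mathbb E|B_l^\top c|\ge\sigma\sqrt{2/(\pi n)}$ for unit $c$. Let $s$ be an independent vector of $m$ uniform signs. The symmetrization and contraction inequalities [23, Ch. 4 and 6] give
$$
\mathbb E\max_{c\in\mathcal T}\sum_l\big(\mathbb E|B_l^\top c|-|B_l^\top c|\big)\le2\,\mathbb E\max_{c\in\mathcal T}\sum_ls_l|B_l^\top c|\le2\,\mathbb E\max_{c\in\mathcal T}c^\top Bs .
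$$
The random part of $B$ contributes at most $\sigma\sqrt{m/n}\,\omega$ to the last expectation. The part $\bar B$ contributes at most $\sqrt{\pi/2}\,M\omega$. Indeed, Jensen's inequality allows $s$ to be replaced by $\sqrt{\pi/2}\,g'$ with $g'$ standard Gaussian, and $\bar Bg'$ has covariance at most $M^2I$. Consequently,
$$
\mathbb Ef\ge\sqrt{\frac2\pi}\,\frac{\sigma m}{\sqrt n}-4\Big(\sqrt{\frac\pi2}+1\Big)M\eta\sqrt n\ge\frac{\sigma m}{2\sqrt n}.
$$
As a function of $G_B$, $f$ is $\sigma\sqrt{m/n}$-Lipschitz. By (F1), $f\ge\sigma m/(4\sqrt n)\ge\eta\sqrt n$ with probability at least $1-e^{-m/32}$.

On this event, every $e$ admits an input $u$ with $\|u\|_\infty\le M|e|/\eta$ and $Ae+Bu\in(M|e|/\eta)Z$. Applying $u$ and then zero gives the profile
$$
d_0=M/\eta,\qquad d_i=\zeta M^2\lambda^{i-1}\sqrt i/\eta\quad(i\ge1).
$$
By Cauchy–Schwarz, $\sum_{i\ge1}\sqrt i\,\lambda^{i-1}\le(1-\lambda)^{-3/2}$. The bound on $\Gamma$ follows. ∎

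Theorem 3 applies to (3) by conditioning on $G_A$. For example, if $\|\bar A\|+3\sigma\le\lambda<1$, its hypothesis on $A$ holds with probability at least $1-e^{-n/8}$.

## VI. Comparison with other designs

### A. Upper bounds on the tolerated uncertainty

In this subsection, $e_k=w_k$ ranges over $[-\rho,\rho]^n$ with $\rho>0$.

**Lemma 2.** *Let $E\subseteq\mathbb R^n$ be a fixed subspace of codimension $p\ge1$, and draw $A$ from (3). With probability at least $1-e^{-p^2/288}$, every $n\times n$ matrix $C$ with columns in $E$ satisfies $\|A+C\|_1\ge\sigma p\sqrt n/4$.*

*Proof.* The $\ell_1$ distance from a vector $a$ to $E$ equals $h_S(a)$, where $S=[-1,1]^n\cap E^\perp$. By Vaaler's theorem [27], $S$ has $p$-dimensional volume at least $2^p$. Urysohn's inequality [22] states that the Euclidean ball minimizes $\mathbb Eh_S(g)$ among convex bodies of given volume.

The unit ball of $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}$, and a standard Gaussian vector in $\mathbb R^p$ has expected norm at least $\sqrt{2p/\pi}$. Hence $\mathbb Eh_S(g)\ge2p/(\pi\sqrt e)\ge p/3$.

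By (F4), the sum of $h_S$ over the columns of $A$ has mean at least $\sigma p\sqrt n/3$. This sum is $\sigma\sqrt n$-Lipschitz in $G_A$, so (F1) completes the proof. ∎

**Theorem 4.** *Draw $(A,B)$ from (3).*

*(a) With probability at least $1-e^{-n/8}-e^{-n^2/288}$, a causal controller can guarantee (2) from some initial state only if*
$$
\rho\le\frac4\sigma\Big(\frac1{\sqrt n}+\frac{4Mm}{n}\Big).
$$

*(b) Let $m<n$. With probability at least $1-e^{-(n-m)^2/288}$, a causal policy whose input $u_1$ is a polynomial of degree at most $d$ in $w_0$, where $d\ge1$, can guarantee (2) from some initial state only if*
$$
\rho\le\frac{4d\sqrt n}{\sigma(n-m)} .
$$

*(c) Every polytope in $[-1,1]^n$ that contains a translate of $[-\rho,\rho]^n$ has at least $e^{\rho^2n/2}$ vertices.*

*Proof.* Put $\bar x=Ax_0+Bu_0$ and take $w_1=0$. Constraint satisfaction at time two requires
$$
\|A(\bar x+w)+Bu_1(w)\|_\infty\le1\quad\text{for all }w\in[-\rho,\rho]^n .\tag{16}
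$$

(a) For row $i$, evaluate (16) at $w=\pm\rho\operatorname{sign}([A]_i)^\top$ and subtract. Since $\|u_1\|_\infty\le1$, this gives $\rho\|[A]_i\|_1\le1+\|[B]_i\|_1$. Summing over the rows,
$$
\rho\|A\|_1\le n+\|B\|_1 .
$$
On $\Omega$ we have $\|B\|_1\le4Mm\sqrt n$. Now apply Lemma 2 with $E=\{0\}$.

(b) Let $K$ be the Jacobian of $u_1$ at zero. Bernstein's inequality states that a polynomial of degree at most $d$, bounded by one on $[-1,1]$, has derivative at most $d$ in absolute value at zero. Apply it to each row of (16) along the segment from $-w$ to $w$. This gives $\|(A+BK)w\|_\infty\le d$ for all $w\in[-\rho,\rho]^n$, and hence $\|A+BK\|_1\le nd/\rho$.

Condition on $B$, and apply Lemma 2 to an $m$-dimensional subspace containing its range.

(c) Let $z_1,\dots,z_R$ be the vertices, and let $s$ be a vector of uniform signs. The inclusion gives $\mathbb E\max_js^\top z_j\ge\rho n$. Since $\|z_j\|_2\le\sqrt n$, the sub-Gaussian maximal inequality bounds this expectation by $\sqrt{2n\ln R}$. ∎

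The receding-horizon laws of [2]–[6] are nonlinear, but their optimization problems are feasible only if a safe affine policy exists. Part (b) with $d=1$ therefore applies to them, for every horizon and every choice of gains.

It also applies to the design of [1, Theorem 3]. There, the candidate for the next plan is affine in $w_0$ and is feasible, so SRF implies that its first input satisfies (16).

Part (c) applies to the vertex-based schemes [7]–[10], since they describe by its vertices a set containing all possible values of $x_1$.

### B. Discussion

*1) The size of the gain.* Fix $M,\sigma,\varepsilon$, and let $\varepsilon n\le m\le n/2$. With high probability, Corollary 1 gives a tolerated level of order one, whereas affine designs require $\rho\le8/(\sigma\sqrt n)$. The latter order is attained. Extending $r$ linearly from the unit vectors gives the first bound in (6) with $\sqrt n\,d_i$ in place of $d_i$, and this is all that Theorem 1(a) uses. The gain is thus $\Theta(\sqrt n)$.

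For stable plants, fix $M,\sigma,\lambda$ with $\|\bar A\|+3\sigma\le\lambda<1$. With probability tending to one, the largest tolerated levels are as follows.

| Design | Largest tolerated $\rho$ |
|---|---|
| Any causal controller | $O\big(n^{-1/2}+m/n\big)$ |
| Tightened nominal MPC (5) | $\Omega\big(n^{-1/2}+(m/n)/\sqrt{\ln(2n/m)}\big)$ |
| Affine designs, $m\le n/2$ | $\Theta(n^{-1/2})$ |

Theorem 4(a) also shows that the assumption $m\ge\varepsilon n$ in Corollary 1 is necessary for any controller to tolerate a constant level.

*2) Limitations.* The results describe scaling with the dimension. The constant in Theorem 2 is far too large for numerical use, and that of Theorem 3 has not been optimized. The perturbation in (3) is small in spectral norm but dense, so the results do not cover plants with a prescribed sparsity pattern. Finally, we give no efficient test of whether a given plant lies outside the exceptional set.

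## VII. Illustrative example

The following deterministic plant shows a gain in low dimension, with a scalar disturbance. It also shows that SRF can hold when no superposition of recoveries, linear or not, is safe.

Let $H=\frac12\mathbf 1\mathbf 1^\top-I\in\mathbb R^{4\times4}$ and $S=\operatorname{diag}(-1,1,1,1)$. For $p=4^j$ with $j\ge1$, let $H_1$ and $H_2$ be the $j$-fold Kronecker powers of $H$ and $SH$. The matrices $H_1$, $H_2$ and $H_1^\top H_2$ are orthogonal, with entries $\pm p^{-1/2}$. With $a=2p^{-1/4}$, consider
$$
\xi_{k+1}=\big(w_k,[\xi_k]_1,\dots,[\xi_k]_{p-1}\big),\qquad z_{k+1}=aH_1\xi_k+H_2u_k ,
$$
where $-\rho\le w_k\le\rho$ and all entries of $\xi,z,u\in\mathbb R^p$ are bounded by one. No controller tolerates $\rho>1$.

For every $c\in\mathbb R^p$, the usual uncertainty inequality for a pair of bases gives
$$
\|c\|_2^2=c^\top H_2(H_2^\top c)\le\frac{\|c\|_1\|H_2^\top c\|_1}{\sqrt p}\le\frac{(\|c\|_1+\|H_2^\top c\|_1)^2}{4\sqrt p}.
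$$
Thus $[-1,1]^p+H_2[-1,1]^p$ contains the Euclidean ball of radius $2p^{1/4}=a\sqrt p$. This ball contains $aH_1\xi$ for every admissible $\xi$. Nominal MPC with horizon one, the unit box as terminal set, and no tightening is therefore feasible on the whole box. It satisfies SRF at the optimal level $\rho=1$.

Now consider a policy whose input is a sum of arbitrary functions of the individual past disturbances. This includes affine policies, the iterated candidate of [1], and the nonlinear policies of [8] and [10]. For disturbances in $\{\pm\rho\}$, its input at time $p$ is affine in $\xi_p$, with some gain $K$.

The constraints force every row of $K$ and of $C=aH_1+H_2K$ to have $\ell_1$ norm at most $1/\rho$. Hence
$$
ap=\operatorname{tr}\big(H_1^\top C-H_1^\top H_2K\big)\le\frac{\|C\|_1+\|K\|_1}{\sqrt p}\le\frac{2\sqrt p}{\rho},
$$
which gives $\rho\le p^{-1/4}$. With 8, 32 and 512 states, these designs tolerate at most 71%, 50% and 25% of the disturbance that nominal MPC tolerates.

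## VIII. Conclusions

Asking only for the existence of the next feasible plan changes how robust MPC scales. For large, box-constrained, randomly perturbed plants of bounded norm with proportionally many inputs, a tightening proportional to the one-step uncertainty suffices with high probability. For small uncertainty and a long enough horizon, it leaves a nearly maximal feasible region. When there are at most half as many inputs as states, certifying the next plan by affine feedback loses a factor of order $\sqrt n$. Practical constants, and counterparts for sparse plants, remain open.
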